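# Subthreshold Synapses: A Power Law for Lottery Tickets in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong Lottery Ticket Hypothesis (LTH) says that a wide random network can be pruned, without training, to imitate a smaller one. Its proof for Spiking Neural Networks (SNNs), due to Yao et al., needs random weights above the firing threshold, so that a single spike can be copied. We ask what happens when there are no such weights. A ticket must reproduce the target's spikes whenever the target's membrane potentials stay more than $\epsilon$ from the threshold. With weights in $[-1,1]$ and a threshold below $1$, width logarithmic in $1/\epsilon$ suffices. We prove that from threshold $1$ upward a power of $1/\epsilon$ is necessary, at every depth. We also construct tickets of polynomial width. When no single synapse can fire a neuron even by repeated spiking, the two bounds meet. Up to factors polynomial in the target's width $N$, and for horizons at most a small power of $N$, the optimal width is $\epsilon^{-(1+D)/2+o(1)}$. Here $D=\min\{1,\log2/\log(1/\beta)\}$ and $\beta$ is the decay factor.

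## 1 Introduction

A spiking neuron accumulates input in a leaky membrane potential and emits one bit when the potential reaches a threshold. Input that stays below the threshold is invisible to the next layer, but it still influences later spikes. This paper shows that such input determines the cost of pruning a random SNN into a given one.

The strong LTH [2, 3] was proved for ReLU networks by Malach et al. [4], with width polynomial in the inverse accuracy $1/\epsilon$. The dependence was then reduced to $\log(1/\epsilon)$ [5, 6]. Yao et al. [1] carried the hypothesis over to SNNs. They observe that a perturbation of size $\epsilon$ changes a spike only if the potential lies within $\epsilon$ of the threshold $u_{th}$, in what they call the *crisis neighborhood*. They then build each target weight from a virtual neuron that copies an input spike train.

Their weights are uniform on $[-1,1]$, and copying needs a weight of at least $u_{th}$. Their width is therefore proportional to $1/C_{th}$, where $C_{th}=(1-u_{th})/2$. This constant vanishes at the common normalization $u_{th}=1$. *Do lottery tickets exist when $C_{th}\le0$, and how wide must the network be?*

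There are two obstacles. For a lower bound, each neuron has $2^N$ masks, so pruning can tune it very precisely without any virtual layer. For an upper bound, no neuron in any layer can pass on an isolated spike, and neurons with almost equal weights can reset at different times. We overcome both.

**Informal version of Theorems 4.1 and 5.7.** For every $u_{th}\ge1$, the width needed for a ticket lies between $\epsilon^{-1/2}$ and $\epsilon^{-\gamma}$, up to factors $N^{O(1)}\epsilon^{-o(1)}$, where
$$
\gamma=\frac12+\frac12\min\Big\{1,\frac{\log2}{\log(1/\beta)}\Big\}.
$$
If $u_{th}\ge1/(1-\beta)$, the exponent is exactly $\gamma$. The lower bound holds at every depth. The upper bound adds polylogarithmically many layers to the target.

Our contributions are:

- A bound on the probability that a neuron enters the crisis neighborhood, uniform over all its pruning masks (Section 3).
- A proof that logarithmic overparameterization fails as soon as $u_{th}\ge1$. In particular, agreement on all inputs can need width exponential in the number of timesteps (Section 4).
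- A proof of the LTH for every fixed $u_{th}\ge1$, with the optimal exponent when $u_{th}\ge\min\{1/(1-\beta),\,2+\sqrt2\}$ (Section 5).

## 2 Related Work

**Strong lottery tickets.** Pensia et al. [6] obtain logarithmic overparameterization from Lueker's subset-sum theorem [10]. They also prove a logarithmic lower bound by counting masks. Burkholz [7] treats many activation functions with one extra layer, by keeping several copies of each target neuron. We use that idea for all target layers after the first. Kumar and Natale [8] obtain logarithmic bounds for quantized networks. For SNNs, the closest works are [1] and the experiments in [9]. We know of no earlier bound for $u_{th}\ge1$. Unlike counting bounds, ours does not weaken as layers are added.

**Tools from other areas.** Lemma 3.4 is an inequality of Littlewood–Offord type. Bandeira, Ferber and Kwan [11] study an adversary who changes random signs after they are drawn. Our adversary deletes coefficients beforehand. Disjoint bases appear in this subject in the work of Halász [12], and we obtain them from Edmonds' theorem [13]. Carrying a signal on a bundle of units goes back to von Neumann [14], and simulating circuits by spiking neurons to Maass [15]. Lemma 5.2 solves an instance of threshold group testing with a gap. Approximate recovery in that model is due to Damaschke [16]; we need a parallel decoder.

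## 3 Probabilistic Modeling for Pruned Spiking Neurons

**Leaky integrate-and-fire neurons.** We use the model of [1] with reset potential $0$, and write $\theta=u_{th}$. A neuron with weights $w_j$ and input spikes $s_j^t\in\{0,1\}$ starts from $h^0=0$ and obeys
$$
u^t=h^{t-1}+\sum_jw_js_j^t,\qquad s^t=\mathbf 1[u^t\ge\theta],\qquad h^t=\beta u^t(1-s^t),\qquad 1\le t\le T.
$$
The sum is its *current*. The numbers $\theta>0$ and $\beta\in(0,1)$ are fixed, and all constants may depend on them.

Since $h^t<\beta\theta$, a neuron fires only if its current exceeds $(1-\beta)\theta$. A neuron with nonnegative weights fires whenever its current is at least $\theta$. Define the *trace*
$$
z_j(\tau,t]=\sum_{\tau<t'\le t}\beta^{t-t'}s_j^{t'} .
$$
If the neuron last fired at $\tau<t$, with $\tau=0$ if it has not fired, then $u^t=\sum_jw_jz_j(\tau,t]$. All traces lie in $\mathcal K_\beta=\{\sum_{i\ge0}a_i\beta^i:a_i\in\{0,1\}\}$. This set has dimension
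$$
D(\beta)=\min\{1,\log2/\log(1/\beta)\},
$$
so $\gamma=(1+D(\beta))/2$.

**Networks and tickets.** The *target network* $\hat G$ has $N$ inputs and $L$ layers of $N$ neurons, with weights in $[-1/\sqrt N,1/\sqrt N]$. The *large network* $G$ has $N$ inputs and $N$ outputs. Its consecutive layers are fully connected by i.i.d. $\mathrm U[-1,1]$ weights, any of which may be pruned. As in [1], there are no biases, delays or skip connections.

**Definition 3.1.** An input $\boldsymbol S\in\{0,1\}^{N\times T}$ is *$\epsilon$-safe* if no potential of $\hat G$ enters $[\theta-\epsilon,\theta+\epsilon]$. An *$\epsilon$-ticket* is a pruning $\tilde G$ of $G$ with $\tilde G(\boldsymbol S)=\hat G(\boldsymbol S)$ for all $\epsilon$-safe $\boldsymbol S$.

This is what the construction in [1] produces. The distributional assumption there makes each potential enter the crisis neighborhood with probability $O(\epsilon)$. An $\epsilon$-ticket then errs with probability $O(NLT\epsilon)$.

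**Theorem 3.2** (Lueker [10], as stated in [6]). *Let $X_1,\dots,X_n$ be i.i.d. $\mathrm U[-1,1]$, with $n\ge C\log(2/\min\{\xi,\delta\})$. With probability at least $1-\delta$, every point of $[-\frac12,\frac12]$ is within $\xi$ of a subset sum of the $X_i$.*

The following baseline is a direct combination of [1] and [6].

**Proposition 3.3.** *Let $\theta<1$ and $N\ge4$. For every target, a large network of depth $2L$ and width $O(N\log\frac{NL}{\epsilon\delta})$ contains an $\epsilon$-ticket with probability at least $1-\delta$.*

**Crisis probability under the best mask.** For a vector $v$, write $v(A)=\sum_{i\in A}v_i$. In the next lemma, $B$ is the set of kept synapses and $Q$ is the set of inputs that spike.

**Lemma 3.4.** *Let $N\ge2$, $n\le N$ and $K,d\ge1$ be integers, and let $1/N\le p\le1$. Let $Z\subset\mathbb R$ have measure at most $N^{-d}$. Let $v$ be uniform on $[-1,1]^n$, and let $Q$ contain each element of $[n]$ independently with probability $p$. Then*
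$$
\mathbb E_v\max_{B\subseteq[n]}P_Q\big[Q\cap B\ne\emptyset,\ v(Q\cap B)\in Z\big]\le N^{10K+4}\,(8N^{1/K}p)^d .
$$

A natural strategy is to find $d$ weights whose sum lies in $Z$ and prune the rest. It succeeds with probability about $p^d$. The lemma says that no mask does much better. The proofs for this section are in Appendix B.

## 4 Proving the Lower Bound for Subthreshold Synapses

For $\theta>1$, let $g$ be the least positive integer with $\theta(1-\beta^g)\ge1$. Single spikes spaced $g$ steps apart cannot fire any neuron of $G$. Put $D_\theta=D(\beta^g)$ for $\theta>1$, and $D_\theta=0$ for $\theta=1$.

*Step 1: Hide a spike.* We feed the network single spikes, followed by one volley of about $\theta\sqrt N$ spikes. The target fires at the volley exactly when the oldest single spike was present.

*Step 2: Cover all inputs.* The first layer of a ticket is silent until the volley. So for each history and each volley, one of its neurons must end very close to the threshold. Lemma 3.4 limits the fraction of inputs that one neuron can serve. The details are in Appendix C.

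**Theorem 4.1 (Lower Bound at Every Depth).** *Let $\theta\ge1$ and $\kappa>0$. There is a constant $C$ with the following property. For all $N\ge C$, $L\ge1$, $0<\epsilon<1$ and $T\ge\log(1/\epsilon)/\log(1/\beta)$, there is a target such that every large network with $k$ neurons in its first layer satisfies*
$$
P[G\text{ contains an }\epsilon\text{-ticket}]\le k\,N^C\,\epsilon^{(1+D_\theta)/2-\kappa}.
$$

Taking $\epsilon=\beta^T$ shows that agreement with the target on *all* inputs can require $k\ge N^{-O(1)}\beta^{-(1/2-\kappa)T}$.

## 5 Proving the Lottery Ticket Hypothesis for Subthreshold Synapses

In this section $\theta\ge1$, the constant $\alpha\in(0,1/20]$ is fixed, and $N$ is large. We assume $T\le N^\alpha$ and $e^{-N^\alpha}\le\epsilon<1$. Put
$$
r=\lceil2\theta\rceil,\qquad m=(1-\beta)\theta\sqrt N,\qquad \eta=\frac{\epsilon}{12\sqrt N\,T^2},\qquad \xi=2^{-N}.
$$
The construction has two parts of three steps each. The proofs are in Appendix D.

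**Reliable computation with weak synapses.**

*Step 1: Bundles and wires.*

**Lemma 5.1 (Wires).** *There is $R=N^{O(1)}$ such that the following holds whenever $N^{-r-1}\le|w|\le N$. With probability at least $1-e^{-3N}$, among $R$ i.i.d. $\mathrm U[-1,1]$ weights there is a subset, all of the sign of $w$, whose sum is within $\xi$ of $w$.*

A *bundle* is a set of $R$ neurons in one layer. It is *on* when all its members fire and *off* when none does. It is *coherent* on an input if it is on or off at every time.

A *wire* of weight $w$ from one bundle to another keeps, for each receiving neuron, a subset of synapses as in Lemma 5.1. It delivers a current within $\xi$ of $w$ when the sender is on, and $0$ when the sender is off. Otherwise it delivers an intermediate current.

Each bundle is drawn from its own pool of $N^{O(1)}$ neurons. We may therefore *select* its members by any condition of probability $N^{-O(1)}$ on synapses not used for wires. We assume for now that all wires and selections exist, and count the failure probability at the end. Synapses not mentioned are pruned.

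*Step 2: A rough copy of the input.* Divide $[\frac12,1]$ into $J=\lceil8N^rT^2/(1-\beta)\rceil$ equal closed intervals. For each interval $I$ and each set $P$ of $r$ inputs, a *detector* is a first-layer bundle whose members keep only their synapses from $P$. These are selected to lie in $I$. A detector is on when all of $P$ spikes, and off when none of $P$ does. Call $I$ *good* for an input if all its detectors are coherent.

**Lemma 5.2 (Detectors).** *For every input, all but a fraction $(1-\beta)/4$ of the intervals are good. A Boolean circuit of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$ maps the detector states of a good interval at time $t$ to a set $\tilde S^t\subseteq[N]$. This set differs from the set of inputs spiking at $t$ in $O(\log N)$ elements. It is empty if all these detectors are off.*

*Step 3: Circuits with memory.* Fix a good interval. Its *ticks* $t_1<t_2<\cdots$ are the times at which one of its detectors is on. Put $t_0=0$.

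A *sample* of a bundle at $t_n$ is a bit with the following property. If the bundle is off strictly between $t_{n-1}$ and $t_n$, and is on or off at $t_n$, the bit equals its state at $t_n$. Otherwise the bit is arbitrary.

Our circuits use gates $\mathbf 1[\sum_i\pm y_i\ge b]$ with $b\in\{0,1\}$ and unbounded fan-in. These include OR and NOT. Size means the number of gates.

**Lemma 5.3 (Circuit Simulation).** *Consider $q$ second-layer bundles. For $n\le T$, let $\mathcal C_n$ be a circuit of size at most $q'$ and depth at most $\Delta$, where $q+q'=2^{o(N)}$. Its inputs are samples of the bundles at $t_1,\dots,t_n$, and the gaps $t_n-t_i$ for $1\le i<n$ in unary. Then $O(\Delta+\log T)$ further layers of $O(T^3(q+q'))$ bundles suffice to produce coherent output bundles that show the outputs of $\mathcal C_n$ at each $t_n$ and are off at other times.*

**Measuring the hidden input.**

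*Step 4: Probes.* A *level* is a multiple of $\eta$ within distance $2\eta$ of $\mathcal K_\beta$. Let $j$ be an input and $\ell$ a level. A *probe of type $(j,\pm,\ell)$* with *support* $A\subseteq[N]\setminus\{j\}$ is a first-layer neuron that keeps only its synapses from $A\cup\{j\}$, with weights satisfying
$$
\pm v_j\in[1/N,2/N],\qquad v_i>0\ \ (i\in A),\qquad v(A)=\theta-v_j\ell'\ \text{ for some }\ell'\text{ with }|\ell'-\ell|\le\eta/2 .
$$
When all of $A$ spikes for the first time after a reset, the probe compares the trace of input $j$ with $\ell'$.

**Lemma 5.4 (Probes).** *There are integers $d\in[r,N^\alpha]$ and $H$ such that, with probability at least $1-e^{-2N}$, a set of $N^{O(1)}\epsilon^{-\gamma-7\alpha}$ first-layer neurons can be pruned to give $H$ probes of each type, with supports of size $d$ and the following property. For every type $(j,\pm,\ell)$ and every $X\subseteq[N]\setminus\{j\}$ with $|X|\ge m/(3T^3)$, the number of probes of that type supported in $X$ is between $0.9$ and $1.1$ times $H\binom{|X|}d/\binom{N-1}d$.*

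*Step 5: Readers.* A probe is a single neuron, so its spike cannot be copied either. Its *reader* is a second-layer bundle whose members keep a synapse from the probe, selected to lie in $[\frac12,1]$. The reader also has a wire of weight $\theta-\frac14$ from one detector with $P\subseteq A$.

Call $(\tau,t]$ a *frame* of $A$ if all of $A$ spikes at $t$, none of $A$ spikes strictly between $\tau$ and $t$, and either $\tau=0$ or all of $A$ spikes at $\tau$.

**Lemma 5.5 (Comparison).** *Let $(\tau,t]$ be a frame of the support of a probe of type $(j,\pm,\ell)$. Its reader is off strictly between $\tau$ and $t$. At time $t$:*

*(a) It is on if $\pm(z_j(\tau,t]-\ell)\ge\eta$.*

*(b) It is off if $\pm(z_j(\tau,t]-\ell)\le-\eta$, provided that $\tau=0$ or that some frame $(\tau',\tau]$ has $\pm(z_j(\tau',\tau]-\ell)\ge\eta$.*

We cannot force a probe to reset. Lemma 5.5 therefore only guarantees that it reports a *change* of the trace from one frame to the next. Using both signs, this is enough to follow the trace.

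*Step 6: Decoding.*

**Lemma 5.6 (Decoding).** *Assume the conclusion of Lemma 5.4. There are circuits $\mathcal C_n$ of size $N^{O(1)}\epsilon^{-\gamma-7\alpha}$ and depth $(\log N)^{O(1)}$, reading the gaps and the samples of detectors and readers, with the following property. For every $\epsilon$-safe input and every good interval, $\mathcal C_n$ outputs the spikes of the first target layer at $t_n$. That layer fires only at ticks.*

A vote over the $J$ intervals now reproduces the first target layer, and subset sums give the other layers.

**Theorem 5.7 (Tickets at Every Threshold).** *Let $\theta\ge1$ and $\kappa>0$, and put $\alpha=\min\{1/20,\kappa/7\}$. There is a constant $C$ with the following property. Let $N\ge C$, $T\le N^\alpha$ and $e^{-N^\alpha}\le\epsilon<1$. Let $G$ have depth $L+\lceil(\log N)^C\rceil$ and hidden layers of width at least*
$$
N^C\epsilon^{-\gamma-\kappa}.
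$$
*Then, for every target of depth $L$, $G$ contains an $\epsilon$-ticket with probability at least $1-Le^{-N}$.*

**Corollary 5.8 (Optimal Width).** *Fix $L$. Let $k^*$ be the least width of an architecture, of any depth, that contains an $\epsilon$-ticket with probability at least $\frac12$ for each target. Let $N\to\infty$ with $\log(1/\epsilon)/\log N\to\infty$ and $\log(1/\epsilon)/\log(1/\beta)\le T\le N^{o(1)}$. Then:*

- *if $\theta<1$, then $k^*=\epsilon^{-o(1)}$;*
- *if $\theta\ge1$, then $\epsilon^{-(1+D_\theta)/2+o(1)}\le k^*\le\epsilon^{-\gamma-o(1)}$;*
- *if $\theta\ge\min\{1/(1-\beta),\,2+\sqrt2\}$, then $k^*=\epsilon^{-\gamma+o(1)}$.*

## 6 Conclusions

The constant $C_{th}$ of [1] marks a real transition. While it is positive, precision costs a logarithmic factor in width. Once it is not, precision costs a power, and depth cannot remove this cost. For large enough thresholds the exponent is $3/4$ at $\beta=1/4$, and it is $1$ for all $\beta\ge1/2$.

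Several points remain open. Our exponents differ when $D_\theta<D(\beta)$, which includes $\theta=1$. The powers of $N$ are not optimized, and in the upper bound they grow with $\theta$. The upper bound also needs $T\le N^\alpha$, and we do not know whether depth $2L$ suffices for shallow targets. Finally, the results concern the existence of tickets and give no efficient way to find them.

## A Notations

| Symbol | Definition |
|---|---|
| $\theta,\ \beta$ | Firing threshold, decay factor |
| $N,\ L,\ T$ | Target width, target depth, number of timesteps |
| $\epsilon$ | Radius of the crisis neighborhood |
| $z_j(\tau,t]$ | Trace of input $j$ |
| $D(\beta),\ \gamma$ | Dimension of $\mathcal K_\beta$, and $(1+D(\beta))/2$ |
| $v(A)$ | Sum of the weights indexed by $A$ |
| $c,\ C$ | Positive constants that may change from line to line |

The symbols $m$, $\eta$, $\Lambda$ and $d$ are defined separately for the lower and upper bounds.

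## B Proofs of Probabilistic Modeling

**Proof of Proposition 3.3.** Split each virtual layer into $N$ groups. In group $j$, keep only synapses from input $j$ whose weight is at least $\theta$. A neuron with such a synapse copies input $j$. By Chernoff's bound and Theorem 3.2, with probability at least $1-\delta$ every target weight is matched within $(1-\beta)\epsilon/N$ by a subset of the synapses leaving these copies.

As long as all spikes have agreed, corresponding potentials differ by at most $\epsilon$, because traces are at most $1/(1-\beta)$. On a safe input the next spikes then agree too. Induction over layers and time finishes the proof. ∎

We use the **base packing theorem** [13]: a matroid with ground set $\Omega$ and rank function $\rho$ has $K$ disjoint bases if and only if $|E|\ge K(\rho(\Omega)-\rho(\Omega\setminus E))$ for all $E\subseteq\Omega$.

**Proof of Lemma 3.4.** Identify sets with their indicator vectors. Put $\lambda=4N^{1/K}p$ and $f=N^{10K-d}$. We may assume $\lambda\le1$, since otherwise the bound exceeds $1$.

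*Small intersections.* For every $B$, the outcomes with $1\le|Q\cap B|<d$ contribute at most $\sum_{1\le|A|<d}p^{|A|}\mathbf 1[v(A)\in Z]$. This sum does not depend on $B$. Its mean is at most $N^{-d}\sum_{a<d}(Np)^a/a!\le e\,p^d$.

For disjoint $F,B\subseteq[n]$, define
$$
\Phi(F,B)=P_Q\big[\,|F|+|Q\cap B|\ge d,\ \ v(F)+v(Q\cap B)\in Z\,\big].
$$
It remains to bound $\max_B\Phi(\emptyset,B)$.

*A subspace of small dimension.* Let $|F|<d\le|B|$, and put $q=\lfloor|B|/2K\rfloor+1$. If $A_1,\dots,A_q\subseteq B$ are linearly independent, then
$$
P_v\big[v(F)+v(A_i)\in Z\text{ for all }i\big]\le N^{-dq}.
$$
To see this, choose $q$ coordinates that give a nonsingular minor and condition on all other coordinates. The minor is an integer matrix, so its determinant has absolute value at least $1$. The $q$ sums therefore have joint density at most $1$.

Let $Q_1,\dots,Q_q$ be independent copies of $Q$. Let $Y(F,B)$ be the probability, given $v$, that the sets $Q_i\cap B$ are linearly independent and all satisfy $v(F)+v(Q_i\cap B)\in Z$. Then $\mathbb E_vY\le N^{-dq}$, so
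$$
P_v[Y\ge f^q]\le N^{-10Kq}\le N^{-5|B|}.
$$
There are at most $N^{2b}$ such pairs with $|B|=b$. So outside an event of probability at most $N^{-d}\le p^d$, every pair has $Y<f^q$. Fix $v$ outside that event.

For each pair there is then a subspace $V\subseteq\mathbb R^B$ with $\dim V\le|B|/2K$ and
$$
P_Q\big[v(F)+v(Q\cap B)\in Z,\ Q\cap B\notin V\big]\le f. \tag{1}
$$
Otherwise, exposing the $Q_i$ one at a time, with $V$ the span of the earlier sets, would give $Y>f^q$.

*Counting its sparse vectors.* Choose $B'\subseteq B$ to maximize $K\dim(V\cap\mathbb R^{B'})-|B'|$. The maximum is nonnegative, so $|B'|\le|B|/2$. Let $\bar V$ be the projection of $V$ onto the coordinates $B\setminus B'$. For $E\subseteq B\setminus B'$, maximality gives
$$
\dim(\bar V\cap\mathbb R^E)=\dim(V\cap\mathbb R^{B'\cup E})-\dim(V\cap\mathbb R^{B'})\le|E|/K .
$$
This is the base packing condition for the matroid of coordinate functionals on $\bar V$. Hence there are $K$ disjoint sets of coordinates, each of which determines a vector of $\bar V$.

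A set $X\in\bar V$ of size $a\ge1$ meets all $K$ of them, so $a\ge K$. It meets one of them in at most $a/K$ elements. There are therefore at most $KN^{a/K}\le(2N^{1/K})^a$ such sets. Summing over all sets in $\bar V$, including the empty one,
$$
\sum_{X\in\bar V}(p/\lambda)^{|X|}\le2. \tag{2}
$$

*Recursion.* Splitting according to $X=Q\cap(B\setminus B')$ and using (1),
$$
\Phi(F,B)\le f+\sum_{X\in\bar V}p^{|X|}\,\Phi(F\cup X,B'). \tag{3}
$$
We claim that for all disjoint $F,B$ and all $i\ge0$ with $|B|<2^id$,
$$
\Phi(F,B)\le3^i\big(f+2^d\lambda^{d-|F|}\big).
$$
If $|F|\ge d$, the right side is at least $1$. If $|F|<d$ and $|B|<d$, a union bound gives $\Phi\le2^dp^{d-|F|}$. In the remaining case $i\ge1$. Then (2), (3) and induction on $i$ give $\Phi\le f+2\cdot3^{i-1}(f+2^d\lambda^{d-|F|})$, which proves the claim.

Taking $i=\lfloor\log_2N\rfloor+1$ gives $\Phi(\emptyset,B)\le3N^2(N^{10K}p^d+(2\lambda)^d)$. Adding $(e+1)p^d$ for the small intersections and the exceptional event proves the lemma. ∎

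## C Proof of the Lower Bound

**Proof of Theorem 4.1.** We may assume $\epsilon<N^{-2}$, since otherwise the bound is trivial. Almost surely all weights of $G$ have absolute value below $1$.

*The histories.* If $\theta>1$, let $M=g(n+1)$ be the largest multiple of $g$ with $\beta^M>2\epsilon\sqrt N$. If $\theta=1$, let $M$ be the largest integer with this property, and put $n=0$. In both cases $\eta:=\beta^M\le C\epsilon\sqrt N$ and $M+1\le T$.

For $a\in\{0,1\}^n$, put $y(a)=\sum_{i=1}^na_i\beta^{gi}$, and let $\bar y=y(1,\dots,1)$. There is a family $\mathcal A\subseteq\{0,1\}^n$ on which the values of $y$ are $\eta$-separated, and whose size $\Lambda$ satisfies
$$
c\,\eta^{-D_\theta}\le\Lambda\le C/\eta .
$$
For $\theta=1$, take the empty word. If $\beta^g\le\frac12$, take all words, since their values differ by at least $\beta^{gn}$. If $\beta^g>\frac12$, greedy expansion approximates every point of $[0,1]$ within $\eta/(1-\beta^g)$ by a value of $y$, so a maximal separated family works.

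*The inputs.* Let $m=\lceil\theta\sqrt N\rceil$. For $a\in\mathcal A$ and an $m$-set $Q\subseteq\{3,\dots,N\}$, the input $\boldsymbol S^-(a,Q)$ has exactly these spikes:

- At time $M+1-gi$, for $1\le i\le n$, input $1$ spikes if $a_i=1$, and input $2$ spikes if $a_i=0$.
- At time $M+1$, the inputs in $Q$ spike.

The input $\boldsymbol S^+(a,Q)$ has one more spike, on input $1$ at time $1$.

*The target.* Every first-layer neuron has weight $1/\sqrt N$ on inputs $1$ and $2$, and weight $w$ on the others, where
$$
mw+(\bar y+\eta/2)/\sqrt N=\theta .
$$
For large $N$ we have $0\le w\le1/\sqrt N$. All later weights equal $1/\sqrt N$.

On $\boldsymbol S^\pm$, the first-layer potential at time $M+1$ is $\theta\pm\eta/(2\sqrt N)$. At other times it is at most $\max\{\frac12,\beta\}\theta$. Potentials in later layers are $0$ or $\sqrt N$. So both inputs are $\epsilon$-safe, and the target's outputs on them differ.

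*What one neuron can separate.* For every $(a,Q)$, some first-layer neuron of a ticket must have different spike trains on $\boldsymbol S^+$ and $\boldsymbol S^-$. Let its weights be $v$.

Inputs $1$ and $2$ always contribute less than $\theta$ to its potential. For $\theta>1$ this follows from the choice of $g$, and for $\theta=1$ they carry at most one spike. So the neuron can fire only at time $M+1$.

It must keep its synapse from input $1$. Let $b\in\{0,1\}$ be its mask on input $2$, and let $B$ be the set of other kept inputs. Its two potentials at time $M+1$ differ by at most $\eta$, and exactly one reaches $\theta$. Hence $Q\cap B\ne\emptyset$ and
$$
v(Q\cap B)\in Z_a:=\theta-bv_2\bar y-(v_1-bv_2)\,y(a)+[-\eta,\eta].
$$

Condition on $v_1,v_2$ and fix $b$. The set $Z=\bigcup_{a\in\mathcal A}Z_a$ has measure at most $2\Lambda\eta$. Each point lies in at most
$$
\mu=\min\{\Lambda,\ 1+2/|v_1-bv_2|\}
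$$
of the $Z_a$. Since $v_1-bv_2$ has bounded density, $\mathbb E\mu\le C\log(1/\eta)$.

Let $d$ be the largest positive integer with $2\Lambda\eta\le N^{-d}$, or $0$ if there is none. Then $N^{-d}\le2N\Lambda\eta$. Put $p=m/(N-2)\le C/\sqrt N$. A $p$-random subset of $\{3,\dots,N\}$ has size $m$ with probability at least $1/N$, and is then uniform among $m$-sets.

Let $\phi$ be the largest fraction of pairs $(a,Q)$ that the neuron separates under any one mask. Fix an integer $K>\max\{4,3/\kappa\}$. We apply Lemma 3.4, whose bound is trivial when $d=0$, and sum over the two values of $b$:
$$
\mathbb E\phi\le\frac{CN\log(1/\eta)}{\Lambda}\,N^{10K+4}\big(CN^{1/K-1/2}\big)^d .
$$
For large $N$, the last factor is at most $(N^{-d})^{1/2-2/K}\le(2N\Lambda\eta)^{1/2-2/K}$. Therefore
$$
\mathbb E\phi\le N^{O(1)}\Lambda^{-1/2}\eta^{1/2-3/K}\le N^{O(1)}\epsilon^{(1+D_\theta)/2-\kappa}.
$$
If a ticket exists, the values of $\phi$ for the $k$ first-layer neurons sum to at least $1$. Markov's inequality completes the proof. ∎

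## D Proofs of the Lottery Ticket Hypothesis

**Proof of Lemma 5.1.** By symmetry, take $w>0$. Choose $n=O(N)$ so that Theorem 3.2 applies with accuracy $\xi$ and failure probability $e^{-4N}$. Put $\omega=N^{-r-1}/n$. For a large enough $R=N^{O(1)}$, the following holds except with probability $e^{-4N}$: the first half of the weights contains $n$ weights in $[0,\omega]$, and the second half contains more than $2w/\omega$ weights in $[\omega/2,\omega]$.

The first $n$ weights in $[0,\omega]$ have the law of $\omega|X_1|,\dots,\omega|X_n|$. The subset sums of the $|X_i|$ are those of the $X_i$, shifted by $\mu=\sum_{X_i<0}|X_i|\le n$. So their subset sums approximate, within $\xi$, every point of an interval of length $\omega$ centered at $\omega\mu\le w$. Subtract weights of the second kind from $w$ until the remainder lies in this interval, and then approximate the remainder. ∎

**Proof of Lemma 5.2.** An input determines at most $N^rT^2$ positive numbers of the form $X=\sum_{i\in P}z_i(\tau,t]$. At most $2N^rT^2\le(1-\beta)J/4$ intervals contain one of the numbers $\theta/X$. Let $I$ be any other interval. If the members of one of its detectors all last fired at $\tau$, their potentials at $t$ lie in the interval $XI$, which does not contain $\theta$. So they act alike at $t$. By induction on time, $I$ is good.

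Now fix a time. Call a set of $4r$ inputs *full* if the detectors of all its $r$-subsets are on, and *blank* if they are all off. Any $4r$ spiking inputs form a full set, and a full set contains fewer than $r$ silent inputs. The same holds for blank sets with the roles exchanged.

Start with $U=[N]$ and repeat the following round.

1. Let $F$ be the union of a maximal disjoint family of full subsets of $U$. Define $F'$ in the same way from blank subsets.
2. Declare $U\setminus F$ silent and $F\setminus F'$ spiking. By maximality, each declaration makes fewer than $4r$ errors.
3. Replace $U$ by $F\cap F'$.

The set $F\cap F'$ has at most $|F|/4$ silent and at most $|F'|/4$ spiking elements. So $U$ at least halves in each round, and there are $O(\log N)$ rounds and errors. If all detectors are off, the first round declares every input silent.

A maximal disjoint family is a maximal independent set in a graph with at most $N^{4r}$ vertices. By [17], such a set is computed by deterministic circuits of polynomial size and polylogarithmic depth. ∎

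**Proof of Lemma 5.3.** Every margin below is at least $c\beta^T$, while the accumulated wire errors are at most $2^{o(N)}\xi$. Since $T\le N^\alpha$, the errors change no spike, and we omit them.

*Relay and OR.* Give a bundle a wire of weight $2\theta$ from each of several senders. It is on if some sender is on, and off if all are off, whatever happened earlier. Relays carry signals from one layer to the next. The OR of the detectors is a coherent clock that is on exactly at the ticks.

*Difference.* Let $X$ and $Y$ be coherent, with $X$ on whenever $Y$ is. Wires of weights $2\theta$ and $-2\theta$ deliver a current of $0$ or $2\theta$. The receiver is on when $X$ is on and $Y$ is off, and is off otherwise.

*Counting ticks.* Use one wire of weight $\theta(1-\beta^T/4)$ from a coherent bundle. One pulse does not fire the receiver. Two pulses do, because $(1-\beta^T/4)(1+\beta^T)\ge1+\beta^T/2$. So the receiver copies the even-numbered pulses, and a difference gives the odd-numbered ones. Splitting the clock in this way $\lceil\log_2T\rceil$ times gives bundles $e_1,\dots,e_T$, where $e_n$ is on at $t_n$ and off otherwise.

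*Sampling.* Let $X$ be any bundle, and put $\omega=(1-\beta)\theta/2$. Use wires of weight $2\theta$ from $e_{n-1}$, weight $\omega$ from $X$, and weight $\theta-\omega/2$ from $e_n$. The receiver is on at $t_{n-1}$, which resets it. It is off at all times other than $t_{n-1}$ and $t_n$, because $\omega<(1-\beta)\theta$. If $X$ is off between these ticks, and on or off at $t_n$, the receiver has the state of $X$ at $t_n$.

Next apply the difference wiring to this receiver and $e_{n-1}$. This cancels the pulse at $t_{n-1}$ and preserves an on or off state at $t_n$. For $n=1$, omit $e_{n-1}$ throughout. The resulting bundle can fire only at $t_n$, but it may not be coherent.

Fix $r$ of its members. Select a new bundle whose synapses from these members lie in $[\theta/r,\theta/(r-1))\subseteq(0,1]$. Each new neuron receives input at most once, and fires exactly when all $r$ members do. The new bundle is therefore coherent and carries a sample.

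*Memory and gaps.* Suppose a coherent bundle carries a bit $y$ at $t_i$ and is off otherwise. For $n>i$ and an integer $0\le a\le T$, use a wire of weight $-1$ from it and a wire of weight $\theta+\beta^{a+1/2}$ from $e_n$. The receiver can fire only at $t_n$, where its potential is
$$
\theta+\beta^{a+1/2}-y\beta^{t_n-t_i}.
$$
It fires exactly when $y=0$ or $t_n-t_i>a$. Taking $a=T$ delivers the negation of $y$ at $t_n$. Taking the sender to be $e_i$ delivers the gap in unary.

*Gates.* All inputs of $\mathcal C_n$, or their negations, are now coherent bundles that can be on only at $t_n$. Realize $\mathbf 1[\sum\pm y_i\ge b]$ by wires of weights $\pm1$ and a wire of weight $\theta+\frac12-b$ from $e_n$. This bundle receives input only once, so it computes the gate.

Finally, take the OR over $n$ of corresponding outputs. The stated numbers of layers and bundles follow. ∎

**Proof of Lemma 5.4.** Let $\Lambda$ be the number of levels. The set $\mathcal K_\beta$ is bounded, and for each $i$ it is covered by $2^i$ intervals of length $\beta^i/(1-\beta)$. Hence $\Lambda\le C\eta^{-D(\beta)}$. Let $d$ be the least integer with $d\ge r$ and $N^{(1-3\alpha)d}\ge1/(\Lambda\eta)$. For large $N$ we have $d\le N^\alpha$.

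*One neuron.* Fix $j$ and a sign, and put $\omega=\theta/d\le\frac12$. Let $E$ be the set of $i\ne j$ with $v_i\in[\omega/2,3\omega/2]$. With probability at least $1/(4N)$, we have $\pm v_j\in[1/N,2/N]$ and $|E|\ge N/(4d)$. Condition on such $v_j$ and $E$. The number $n$ of $d$-subsets of $E$ satisfies
$$
n\ge(N/4d^2)^d\ge1/(\Lambda\eta).
$$

For a $d$-set $A\subseteq E$ and a level $\ell$, call $(A,\ell)$ a *match* if $|v(A)-\theta+v_j\ell|\le|v_j|\eta/2$. A match gives a probe.

The density of $v(A)$ is symmetric and unimodal about $\theta$. It is at most $1/\omega$, and it is supported on an interval of length $\theta$. At least half its mass lies farther than $\omega/4$ from $\theta$. So it is at least $1/(2\theta)$ within $\omega/4$ of $\theta$. Since $|v_j|(|\ell|+\eta)\le C/N\le\omega/4$, each pair is a match with probability at least $\eta/(2\theta N)$.

Condition on $(A,\ell)$ being a match. Almost surely $A$ matches no other level. Any other set $A'$ has an element outside $A$, so it matches a given level with probability at most $|v_j|\eta/\omega\le\eta$. The expected number of matches is thus at most $1+n\Lambda\eta\le2n\Lambda\eta$.

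Prune the neuron according to a uniformly chosen match, if there is one. By Jensen's inequality, each level is chosen with probability at least
$$
n\cdot\frac{\eta}{2\theta N}\cdot\frac1{2n\Lambda\eta}=\frac1{4\theta N\Lambda}.
$$
Without the conditioning on $v_j$ and $E$, this probability is at least $1/(16\theta N^2\Lambda)$. By symmetry, given the level, the support is a uniform $d$-subset of $[N]\setminus\{j\}$.

*Many neurons.* Put $H=\lceil N^{2+(1/2+4\alpha)d}\rceil$. Give each input $j$ and each sign a pool of $N^3\Lambda H$ neurons. By Chernoff's bound, every type occurs at least $H$ times, except with probability $e^{-cN^2}$. Keep the first $H$ probes of each type. Their supports are independent and uniform.

If $|X|\ge m/(3T^3)$, a support lies in $X$ with probability at least $((|X|-d)/N)^d\ge N^{-(1/2+4\alpha)d}$. So the expected number supported in $X$ is at least $N^2$. Chernoff's bound and a union bound over the $2^N$ sets and $2N\Lambda$ types give the stated counts.

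Finally, the minimality of $d$ gives $N^{(1-3\alpha)d}\le CN^r/(\Lambda\eta)$, and $(\frac12+4\alpha)/(1-3\alpha)\le\frac12+7\alpha$. The number of neurons used is therefore
$$
2N^4\Lambda H\le N^{O(1)}\Lambda^{1/2}\eta^{-1/2-7\alpha}\le N^{O(1)}\epsilon^{-\gamma-7\alpha}.\qquad∎
$$

**Proof of Lemma 5.5.** Strictly inside the frame, the probe's current is at most $2/N$, so it does not fire. The detector is off there too, so the reader gets no input. At time $t$ the probe's potential is
$$
\theta+v_j\big(z_j(\tau,t]-\ell'\big)+\beta^{t-\tau-1}h^\tau. \tag{4}
$$
We have $h^\tau\ge0$. Indeed, if $\tau>0$, the support contributes at least $\theta/2$ to $u^\tau$, while input $j$ contributes $O(1/N)$ in absolute value.

In case (a), the potential (4) is at least $\theta$, so the probe fires. The detector is on as well. Each reader neuron has nonnegative weights and current at least $\theta+\frac14-\xi$, so it fires.

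In case (b), the probe and all reader neurons have $h^\tau=0$. This is the initial condition if $\tau=0$, and otherwise it follows from (a) for the preceding frame. Then (4) is below $\theta$, so the probe does not fire. Each reader neuron has potential at most $\theta-\frac14+\xi$, so the reader is off. ∎

**Proof of Lemma 5.6.** The detectors of a good interval are coherent and off outside the ticks, so their samples are exact. Lemma 5.2 then gives the sets $\tilde S^t$, whose elements we call *apparent spikes*. Apparent spikes occur only at ticks. At most $O(T\log N)$ inputs have an apparent spike train different from their true one.

Call $t$ *busy* if $|\tilde S^t|\ge m/2$. A first-layer target neuron needs a current above $(1-\beta)\theta$ to fire, and hence more than $m$ input spikes. So it fires only at busy ticks. We estimate $z_j(0,t]$ for every busy $t$ and every $j$.

*Choosing frames.* For $i\in\tilde S^t$, list its apparent spike times up to $t$ as $\sigma_1<\dots<\sigma_b=t$, and put $\sigma_{-1}=\sigma_0=0$. Let $X_a$ be the set of inputs that have the same apparent spikes as $i$ during $[\sigma_{a-2},\sigma_a]$.

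This set contains $i$ and is determined by the triple $(\sigma_{a-2},\sigma_{a-1},\sigma_a)$. There are at most $T^3$ triples. So the sets of size below $m/(2T^3)$ together cover fewer than $m/2$ inputs. We can therefore choose the least $i\in\tilde S^t$ for which every $X_a$ has size at least $m/(2T^3)$.

A uniform $d$-subset of $X_a\setminus\{j\}$ contains an input with a wrong apparent train with probability $O(dT^4\log N/m)=o(1)$. By Lemma 5.4, among the probes of a given type supported in $X_a$, more than half have no such input in their support.

For those probes, $(\sigma_{a-1},\sigma_a]$ is a frame, and so is $(\sigma_{a-2},\sigma_{a-1}]$ when $a>1$. Their readers are off between $\sigma_a$ and the preceding tick. So in cases (a) and (b) of Lemma 5.5, their samples at $\sigma_a$ are $1$ and $0$ respectively.

*Following the trace.* Say that a type *reports* at step $a$ if more than half of its probes supported in $X_a$ have reader sample $0$ at $\sigma_a$. Let $\ell_a^+$ be the least $\ell$ for which $(j,+,\ell)$ reports, or $+\infty$ if there is none. Let $\ell_a^-$ be the greatest $\ell$ for which $(j,-,\ell)$ reports, or $-\infty$ if there is none.

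Write $z_a=z_j(\sigma_{a-1},\sigma_a]$. Lemma 5.5(a) gives
$$
\ell_a^+>z_a-\eta,\qquad \ell_a^-<z_a+\eta. \tag{5}
$$
Since $z_a\in\mathcal K_\beta$, each of $[z_a+\eta,z_a+2\eta]$ and $[z_a-2\eta,z_a-\eta]$ contains a level. Lemma 5.5(b) then gives
$$
\begin{aligned}
\ell_a^+&\le z_a+2\eta&&\text{if }a=1\text{ or }z_{a-1}\ge z_a+3\eta,\\
\ell_a^-&\ge z_a-2\eta&&\text{if }a>1\text{ and }z_{a-1}\le z_a-3\eta.
\end{aligned} \tag{6}
$$
Define
$$
\hat z_1=\ell_1^+,\qquad \hat z_a=\min\{\ell_a^+,\max\{\ell_a^-,\hat z_{a-1}\}\}.
$$
We claim that $|\hat z_a-z_a|\le3a\eta$. For $a=1$ this follows from (5) and (6). Let $a>1$.

- *Upper bound.* If $z_{a-1}\ge z_a+3\eta$, then $\hat z_a\le\ell_a^+\le z_a+2\eta$. Otherwise $\hat z_{a-1}\le z_a+3a\eta$ by induction, and $\ell_a^-<z_a+\eta$ by (5).
- *Lower bound.* By (5), it suffices to bound the inner maximum. If $z_{a-1}\le z_a-3\eta$, then $\ell_a^-\ge z_a-2\eta$. Otherwise $\hat z_{a-1}\ge z_a-3a\eta$ by induction.

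Since $z_j(0,t]=\sum_a\beta^{t-\sigma_a}z_a$, we obtain $z_j(0,t]$ within $3T^2\eta$.

*Recovering spikes.* Suppose a first-layer target neuron last fired at $\tau$, which is a busy tick or $0$. Its potential at a busy tick $t$ is
$$
\sum_jw_j\big(z_j(0,t]-\beta^{t-\tau}z_j(0,\tau]\big),
$$
where the second term vanishes if $\tau=0$. Our estimates give this within $6\sqrt NT^2\eta=\epsilon/2$. With $N$-bit arithmetic the total error is below $\epsilon$. On a safe input, the neuron's next spike is therefore the first busy tick after $\tau$ at which the estimate reaches $\theta$. Iterating this map from $\tau=0$ gives all its spikes. The computation up to $t_n$ uses only samples and differences between ticks up to $t_n$.

*Size and depth.* For each pair of ticks and each probe, $O(1)$ gates test whether its support lies in $X_a$ and combine the answer with its sample. One gate per type takes the majority. The extreme reporting levels are found and written in binary in constant depth, with $O(\Lambda+N)$ gates for each $j$.

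Everything else acts on $N^{O(1)}$ bits. It consists of Lemma 5.2, counting, arithmetic, and two recursions. The first recursion unrolls to
$$
\hat z_a=\min_{a'\le a}\max\{\ell_{a'}^+,\ell_{a'+1}^-,\dots,\ell_a^-\}.
$$
The second iterates a map on at most $T+1$ points, which is done by repeated squaring. All these operations have polynomial size and polylogarithmic depth. ∎

**Proof of Theorem 5.7.** Put the detectors and probes in the first layer. Put the readers and relays of the detectors in the second. For each of the $J$ intervals, build the network of Lemma 5.3 for the circuits of Lemma 5.6.

For each first-layer target neuron, create a bundle with wires of weight $2\theta/J$ from its $J$ output bundles. Take an $\epsilon$-safe input. By Lemma 5.2, at most a fraction $(1-\beta)/4$ of these outputs come from intervals that are not good.

- When the target neuron fires, the new bundle receives a current of at least $\frac32\theta-J\xi$, so it is on.
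- At other times it receives at most $\frac12(1-\beta)\theta+J\xi$, so it is off.

These bundles thus reproduce the first target layer.

Represent each later target neuron by a bundle. By Theorem 3.2, each of its members can match each target weight within $\xi$, using synapses from the appropriate bundle of the previous layer. Since $N\xi/(1-\beta)<\epsilon$, the induction in Proposition 3.3 shows that all spikes agree. Insert relays before the vote to reach the prescribed depth, and use one neuron in place of each bundle of the last layer.

Every layer uses $N^{O(1)}\epsilon^{-\gamma-7\alpha}$ neurons, and there are $(\log N)^{O(1)}$ extra layers. The construction calls for $L\,2^{o(N)}$ subset sums and selections, none of which depends on the input. Expose the weights one layer at a time. Each subset sum fails with probability at most $e^{-3N}$. So does each selection, by Chernoff's bound, if the pools are large enough. Together with Lemma 5.4, the total failure probability is at most $Le^{-N}$. ∎

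**Proof of Corollary 5.8.** In the stated regime $N^{O(1)}=\epsilon^{-o(1)}$ and $\log(1/\epsilon)\le N^{o(1)}$. The first two claims follow from Proposition 3.3 and Theorems 4.1 and 5.7, since $\kappa$ is arbitrary.

For the third, we show that $D_\theta=D(\beta)$. This is immediate when $g=1$, which is the case $\theta\ge1/(1-\beta)$. Suppose that $g>1$ and $\theta\ge2+\sqrt2$. By the minimality of $g$, both $\beta$ and $\beta^{g-1}$ exceed $1-1/\theta\ge1/\sqrt2$. Hence $\beta^g>\frac12$, and $D_\theta=D(\beta)=1$. ∎
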